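# HOW FAR FINITE MEMORY CAN CONCENTRATE AN UP-AND-DOWN EXPERIMENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a trial at the level $x$ give the response 1 with probability $F(x)$ and 0 otherwise, where $F$ is an unknown distribution function. Only integer levels are available, and the point $\theta$ at which $F$ takes a given value $\alpha\in(0,1)$ is sought. Extending the method of Dixon and Mood [5], Derman [4] proposed for $\alpha\ge\frac12$ a rule which steps down with probability $F(x)/(2\alpha)$ and up otherwise. He showed that the limiting frequencies of the levels have their peak next to $\theta$, and estimated $\theta$ by the most frequent level. We ask how high this peak can be made, and how fast the probability of a wrong estimate can be made to vanish.

Durham and Flournoy [6] introduced another biased coin rule. Giovagnoli and Pintacuda [7] and Bortot and Giovagnoli [2] compared the concentration of rules which take unit steps and use the last one or two responses, and found this rule best among those of first order. Oron and Hoff [13] found the $k$-in-a-row rule, which has a longer memory, better still. These comparisons are made within particular families of rules. When memory is unrestricted the problem is that of noisy binary search; see Karp and Kleinberg [10] and Gretta and Price [8]. For identically distributed observations, bounds valid for every finite memory go back to Hellman and Cover [9] and Leighton and Rivest [11]; see the survey [1]. Our use of spanning trees is taken from [11].

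In this note we consider all time-homogeneous rules with finite memory. A *rule with $m$ states* is, before the $n$th trial, at a pair $(x_n,s_n)$ with $s_n\in\{1,\dots,m\}$. It observes the response $y_n$ at $x_n$ and draws the next pair from a distribution depending only on $(x_n,s_n,y_n)$. Steps of any length, any randomization and any dependence on the level are allowed. Derman's rule has $m=1$ and the $k$-in-a-row rule has $m=k$.

We measure the departure of $F$ from $\alpha$ by
$$\eta(x)=\log\frac{F(x)}{1-F(x)}-\log\frac{\alpha}{1-\alpha}.$$
Let $\omega$ be a bounded, continuous, concave, non-decreasing function on $[0,\infty)$ with $\omega(0)=0$ and $\delta=\omega(1)>0$. Let $\mathcal F$ be the class of continuous distribution functions $F$ with $0<F<1$ such that, for some $\theta$,
$$F(\theta)=\alpha,\qquad |\eta(x)|\ge\omega(|x-\theta|)\quad\text{for all }x.\tag{1}$$
For integers $d$ put
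$$\Phi(d)=\sum_{i=1}^{|d|}\frac{\omega(i-1)+\omega(i)}2,\qquad W=\sum_{d=-\infty}^{\infty}e^{-m\Phi(d)}.$$

Let $N_n(i)$ be the number of the first $n$ trials made at $i$. The best frequency that can be guaranteed to $\theta$, when it is an available level, is
$$V_m=\sup\ \inf_{F\in\mathcal F,\ \theta\text{ an integer}}\ \liminf_{n\to\infty}\frac{EN_n(\theta)}n .$$
The best error exponent that can be guaranteed, whether or not $\theta$ is an integer, is
$$I_m=\sup\ \inf_{F\in\mathcal F}\ \liminf_{n\to\infty}\ -\frac1n\log P(|\theta_n-\theta|\ge1).$$
Both suprema are over the rules with $m$ states, which may be designed for the given $\alpha$ and $\omega$. The second is also over all integer-valued estimates $\theta_n$. An estimate may use the whole record of the $n$ trials, since only the memory of the rule is limited.

The following *counter rule* supplies the examples. Put $\beta=\max(\alpha,1-\alpha)$. Keep an integer $u_n$, take $x_n=\lfloor u_n/m\rfloor$, and let
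$$\begin{aligned}u_{n+1}&=u_n+1&&\text{with probability }\alpha/\beta\text{ if }y_n=0,\\ &=u_n-1&&\text{with probability }(1-\alpha)/\beta\text{ if }y_n=1,\\ &=u_n&&\text{otherwise.}\end{aligned}\tag{2}$$
This rule has $m$ states. For $m=1$ it is the rule of [6], and if also $\alpha=\frac12$ it is Derman's. With it we use a level $i$, $|i-x_1|\le n$, which maximizes
$$T_n(i)=\sum_{t=1}^n(y_t-\alpha)\operatorname{sgn}(x_t-i).$$
This is a maximum score estimate in the sense of Manski [12].

THEOREM 1. *For all $\alpha$, $\omega$ and $m$ as above, $W\le 1/V_m\le W+4$. If $\alpha=\frac12$ and $m$ is odd, then*
$$\frac1{V_m}=\sum_{d=-\infty}^{\infty}\cosh\frac{\omega(|d|)}2\;e^{-m\Phi(d)}.\tag{3}$$
*If $\alpha=\frac12$ and $m=1$, the supremum is attained by Derman's rule.*

THEOREM 2. *Let $\alpha$ be fixed. As $m\delta\to0$, uniformly in $m$ and $\omega$,*
$$I_m\sim\frac{\alpha(1-\alpha)\,\delta^2}{4W},$$
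*and this exponent is attained asymptotically by the counter rule with the maximum score estimate.*

Two cases show what memory is worth. If $\omega(t)=\delta\min(t,1)$, growth of $F$ is required only on $[\theta-1,\theta+1]$, as in [4]. Then $W\sim2/(m\delta)$ and
$$I_m\sim\tfrac18\,\alpha(1-\alpha)\,m\delta^3.$$
If $\omega(t)=\min(\delta t,1)$, as for a smooth curve on a fine lattice, then $W\sim(2\pi/(m\delta))^{1/2}$ and
$$I_m\sim\frac{\alpha(1-\alpha)}{4\sqrt{2\pi}}\,m^{1/2}\delta^{5/2}.$$

COROLLARY. *Let $I^*$ be the exponent guaranteed over $\mathcal F$ by Derman's rule and the most frequent level, the smallest being chosen in case of a tie. Let $\delta\to0$.*

(a) *If $\alpha=\frac12$, then $I^*/I_1\to1$, uniformly in $\omega$.*

(b) *If $\frac12\le\alpha<1$ and $\omega(t)=\delta\min(t,1)$, then $I^*/I_1\to2(1-\alpha)^2/\alpha$.*

Thus for the median no rule with one state, and no way of selecting a level from its record, improves on Derman's exponent in the limit. For $\alpha=0.9$, in case (b), the exponent can be improved by a factor tending to 45 without adding memory, and by no more.

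**2. Three lemmas.**

Write $\sigma^2=\alpha(1-\alpha)$ and $r(t)=\alpha e^{t/2}+(1-\alpha)e^{-t/2}$, so that
$$F=\alpha e^{\eta/2}/r(\eta),\qquad 1-F=(1-\alpha)e^{-\eta/2}/r(\eta).\tag{4}$$
Let $h$ be a bounded non-decreasing function on the integers, and put
$$\Psi(d)=\frac14\sum_i|h(i+d)-2h(i)+h(i-d)|,$$
$$S_j=\sum_d\frac{\{r(h(j+d))\,r(h(j-d))\}^{1/2}}{r(h(j))}\,e^{-m\Psi(d)}.$$
For a positive integer $R$ let $b(x)=\operatorname{sgn}(x)\max(|x|-R-1,0)$. For each integer $\theta$ let $E_\theta$ denote expectation when $\eta(i)=h(i-\theta)+b(i)$. The term $b$ serves only to make $F$ tend to 0 and 1.

LEMMA 1. *Let $J$ be $\{0\}$ or $\{0,1\}$, and let $0<S<S_j$ for each $j\in J$. There is an $R$ such that, for every rule with $m$ states, some integer $\theta$ with $|\theta|\le R$ satisfies*
$$\liminf_{n\to\infty}\frac1n\sum_{j\in J}E_\theta N_n(\theta+j)\le\frac{|J|}S.$$

*Proof.* Choose $\epsilon>0$ so small that each $S_j$, $j\in J$, still exceeds $(1+\epsilon)S$ when its $d$th term is multiplied by $e^{-\epsilon d^2}$. Put $B=m(\sup h-\inf h)$ and choose $R$ so that
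$$\sum_{|\theta|>R}e^{B|\theta|-\epsilon\theta^2}\le\epsilon.\tag{5}$$

Fix $0<\lambda<1$ and an integer $L>R+1$. Stop the experiment with probability $1-\lambda$ after each trial, and also as soon as the level is outside $[-L,L]$. This gives a Markov chain on a finite set $\Lambda$ of pairs, together with an absorbing state $\partial$. Let $p_\theta(x)$ be $1-\lambda$ times the expected number of trials at $x$. Then $\sum_xp_\theta(x)\le1$.

We use the matrix tree theorem in the following form [3], [14]. Let $Q$ be the transition matrix restricted to $\Lambda$. To a map $\phi$ from a subset of $\Lambda$ into $\Lambda\cup\{\partial\}$ assign as weight the product of the probabilities of the transitions $z\to\phi(z)$. Then the $(z_1,z)$ entry of $(I-Q)^{-1}$ is a ratio. Its denominator is the total weight of the cycle-free maps defined on $\Lambda$. Its numerator is the total weight of the cycle-free maps defined on $\Lambda-\{z\}$ under which $z_1$ leads to $z$.

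Every transition probability from a pair at the level $i$ is a linear combination of $F(i)$ and $1-F(i)$, with non-negative coefficients not involving $F$. A weight in the denominator has $m$ such factors for each level. So has a weight in the numerator, except that it has $m-1$ for the level of $z$. Multiply both by $\prod_{|i|\le L}r(\eta(i))^m$ and use (4). For $|x|\le R+1$ we obtain
$$p_\theta(x)=r(h(x-\theta))\,A_x(\theta)/Z(\theta).$$
Here $A_x$ and $Z>0$ are finite sums, with non-negative coefficients independent of $\theta$, of terms
$$\exp\Big\{\sum_{|i|\le L}\kappa_i\,h(i-\theta)\Big\},\qquad|\kappa_i|\le m/2.$$

The average of the values of such an exponent at $\theta+d$ and $\theta-d$ differs from its value at $\theta$ by at most $m\Psi(d)$. Hence, by Schwarz's inequality,
$$\{A_x(\theta+d)A_x(\theta-d)\}^{1/2}\ge e^{-m\Psi(d)}A_x(\theta).\tag{6}$$
Also $Z(\theta)\le e^{B|\theta|}Z(0)$. Therefore, by (5), the weights $w(\theta)=e^{-\epsilon\theta^2}Z(\theta)$ satisfy
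$$\sum_\theta w(\theta)\le(1+\epsilon)\sum_{|\theta|\le R}w(\theta).\tag{7}$$

Let $|\theta|\le R$ and $j\in J$. In the sum over $\theta'$ of $w(\theta')p_{\theta'}(\theta+j)$ the denominators $Z$ cancel. Apply the inequality of the arithmetic and geometric means to the terms $\theta'=\theta\pm d$, and then (6). By the choice of $\epsilon$,
$$\sum_{\theta'}w(\theta')\,p_{\theta'}(\theta+j)\ge(1+\epsilon)S\,w(\theta)\,p_\theta(\theta+j).$$
When this is summed over $|\theta|\le R$, the left side is at most $\sum_{\theta'} w(\theta')$. By (7), the $w$-weighted average of $p_\theta(\theta+j)$ over $|\theta|\le R$ is at most $1/S$. The weights do not depend on $j$, so some $|\theta|\le R$ has
$$\sum_{j\in J}p_\theta(\theta+j)\le|J|/S.$$

As $L\to\infty$, $p_\theta(x)$ increases to $\sum_nn(1-\lambda)^2\lambda^{n-1}\,E_\theta N_n(x)/n$. There are only finitely many candidates for $\theta$. Hence one of them satisfies the inequality in this limit, and one does so along a sequence $\lambda\to1$. The numbers $n(1-\lambda)^2\lambda^{n-1}$ add to 1, and each tends to 0 as $\lambda\to1$. The lemma follows.

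In the next two lemmas the rule is (2), and $F$ is any non-decreasing function with values in $(0,1)$ which satisfies (1). Its limits at infinity are immaterial. Put $k=\lceil\theta\rceil$, so that
$$\eta(k+d)\ge\omega(d),\qquad\eta(k-1-d)\le-\omega(d)\qquad(d=0,1,\dots).\tag{8}$$
Write $F_u$ and $\eta_u$ for the values at the level $\lfloor u/m\rfloor$, and define
$$c(mk-1)=1,\qquad\frac{c(u)}{c(u-1)}=e^{-\eta_u},\qquad\pi(u)=\beta\Big\{\frac{c(u)}\alpha+\frac{c(u-1)}{1-\alpha}\Big\}.$$
Then $c\le1$. Let $\Pi=\sum\pi(u)$ and $\mathcal D(f)=\sum c(u)\{f(u+1)-f(u)\}^2$.

LEMMA 2. *The chain $u_n$ is reversible with respect to $\pi$, with $\pi(u)P(u,u+1)=c(u)$. Moreover*
$$\pi(u)(F_u-\alpha)=\beta\{c(u-1)-c(u)\},\qquad\Pi\le\beta m(W+4)/\sigma^2.\tag{9}$$
*If $\sum\pi f^2<\infty$ and $f(mk)=0$, then $\sum\pi f^2\le2\Pi^2\mathcal D(f)$.*

*Proof.* From the definitions, $\pi(u)(1-F_u)=\beta c(u)/\alpha$ and $\pi(u)F_u=\beta c(u-1)/(1-\alpha)$. This gives reversibility and the identity in (9).

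By (8), if $d\ge1$, then $c(u)\le e^{-m\Phi(d-1)}$ for $u$ at the level $k+d$. The same bound holds for $c(u-1)$ when $u$ is at the level $k-1-d$. Hence $\sum c\le1+2m+m(W+1)\le m(W+4)$. Since $\Pi=(\beta/\sigma^2)\sum c$, (9) is proved.

Because $\eta$ is non-decreasing, $c$ is log-concave. Thus $\sum_{v\ge u}c(v)\le c(u)\sum c$ for $u\ge mk-1$, and similarly on the left. It follows that the $\pi$-mass separated from $mk$ by the edge $(u,u+1)$ is at most $\Pi c(u)$. Using $c(u)+c(u-1)\le\pi(u)$, we find
$$\sum\pi f^2\le\Pi\sum c(u)\,|f(u+1)^2-f(u)^2|\le\Pi\,\mathcal D(f)^{1/2}\Big(2\sum\pi f^2\Big)^{1/2},$$
which is the last assertion.

For $d\ne0$ we have $\delta(|d|-\frac12)\le\Phi(d)\le\delta d^2/2$. Consequently, as $m\delta\to0$,
$$W\to\infty,\qquad m\delta W=O(1).\tag{10}$$
Put $\rho=\sigma^2\delta^2/(4W)$.

LEMMA 3. *Let $0<\epsilon<\frac12$, and let $m\delta$ be smaller than a suitable positive number depending only on $\alpha$ and $\epsilon$. For each $F$, each starting point and each $a\ge0$ there is a $C$ such that*
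$$P(T_n(j)\ge T_n(k)-a)\le Ce^{-(1-2\epsilon)\rho n}\qquad\text{for all }n\text{ and all }j>k.$$

*Proof.* The symbols $o$ and $\sim$ refer to $m\delta\to0$ and are uniform in $F$, $\omega$ and $m$. Let $M_u(s)=E(e^{-s(y-\alpha)}\mid u)$. Then
$$M_u(\delta/2)=1+a_0-a_1(F_u-\alpha),$$
where $a_0\sim\sigma^2\delta^2/8$ and $a_1\sim\delta/2$ depend only on $\alpha$ and $\delta$.

Let $A$ consist of the $2m$ positions at the levels $k$ and $k+1$, and let $A'$ be the initial segment of $A$ on which $c(u-1)>\frac12$. Define
$$\mu(u)=a_1\pi(u)(F_u-\alpha)1_{A'}(u),\qquad\nu(u)=a_0\pi(u)1_A(u),\qquad g=(\mu-\nu)/\pi.$$
Then $\max|g|=o(1)$, and $M_u(\delta/2)\le e^{-g(u)}$ on $A$.

We have $T_n(k)-T_n(j)=\sum_t(y_t-\alpha)\chi(x_t)$, where $\chi$ is 1 at $k$ and $j$, is 2 between them, and is 0 elsewhere. At levels above $k$ the convex function $M_u$ has its minimum at $s=\eta_u\ge\delta$, so that $M_u(\delta)\le M_u(\delta/2)\le1$. It follows that
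$$\exp\Big\{-\frac\delta2\big(T_n(k)-T_n(j)\big)+\sum_{t\le n}g(u_t)\Big\}$$
is a supermartingale starting at 1. By Markov's inequality it is therefore enough to prove
$$P\Big(\sum_{t\le n}g(u_t)<(1-2\epsilon)\rho n\Big)\le Ce^{-\rho n}.\tag{11}$$

Put $K=2/\epsilon$. We first show that, whenever $\sum\pi f^2<\infty$,
$$\mathcal D(f)+K\sum\pi gf^2\ge K(1-\epsilon)\rho\sum\pi f^2.\tag{12}$$
Write $q=\beta m\delta^2/4$. By (9) the sum of $\mu$ telescopes. At the last point of $A'$, $c$ is at most $\frac12$ if $A'\neq A$, and at most $e^{-m\delta}$ if $A'=A$. Using also $\pi\le\beta/\sigma^2$ and (10), we get
$$\sum\mu\ge(2-o(1))q,\qquad\sum\nu\le(1+o(1))q,\qquad\rho\Pi\le(1+o(1))q.\tag{13}$$

Let $f_0=f(mk)$ and $\tilde f=f-f_0$. For $u\in A$, Schwarz's inequality gives $\tilde f(u)^2\le2m\mathcal D(f)/c(u-1)$, while $\pi(u)\le\beta c(u-1)/\sigma^2$. Since $\sum\mu\le a_1$, these bounds and Lemma 2 give
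$$\sum\mu\tilde f^2\le4ma_1\mathcal D(f),\qquad\sum\nu\tilde f^2\le\frac{4\beta m^2a_0}{\sigma^2}\mathcal D(f),\qquad\rho\sum\pi\tilde f^2\le2\rho\Pi^2\mathcal D(f).$$
All three are $o(1)\mathcal D(f)$; for the last, note that $\rho\Pi^2=O(m^2\delta^2W)$ and use (10). With $\tau=\epsilon/5$ we have
$$(1-\tau)f_0^2-\tilde f^2/\tau\le f^2\le(1+\tau)f_0^2+2\tilde f^2/\tau.$$
By (13), the left side of (12) minus the right side is thus at least
$$(1-o(1))\mathcal D(f)+Kqf_0^2\{2(1-\tau)-(2-\epsilon)(1+\tau)-o(1)\}.$$
This is non-negative when $m\delta$ is small, which proves (12).

Let $P$ be the transition operator of $u_n$. The operator $G=e^{-Kg/2}Pe^{-Kg/2}$ is self-adjoint on $L^2(\pi)$ and has non-negative entries. Hence
$$\|G\|=\sup_{f\ge0}\frac{\sum\pi f^2-\mathcal D(f)}{\sum\pi e^{Kg}f^2}\le1-\frac{K(1-\epsilon)\rho}{1+K\max|g|},$$
by (12) and $e^{Kg}\ge1+Kg$. Furthermore
$$E\exp\Big\{-K\sum_{t\le n}g(u_t)\Big\}=e^{-Kg(u_1)/2}\,(G^{n-1}e^{-Kg/2})(u_1)\le C\|G\|^{n-1}.$$
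The probability in (11) is therefore at most a constant times $\exp\{-(K\epsilon-o(1))\rho n\}$. Since $K\epsilon=2$, (11) follows.

**3. Application of the lemmas.**

Extend $\omega$ to the whole line as an odd function.

*Proof of Theorem 1.* Take $h=\omega$ in Lemma 1. For $i,d\ge1$ we have $\omega(i+d)+\omega(i-d)\le2\omega(i)$. If $i\ge d$ this is concavity, and if $i<d$ it follows from $\omega(d+i)-\omega(d-i)\le\omega(2i)\le2\omega(i)$. The sum defining $\Psi$ therefore telescopes on each side of 0, and
$$\Psi(d)=\frac12\sum_{i=1}^d\{\omega(i)-\omega(i-d)\}=\Phi(d).\tag{14}$$
Since $r(0)=1$ and $r(t)r(-t)=1+4\sigma^2\sinh^2(t/2)$,
$$S_0=\sum_d\{1+4\sigma^2\sinh^2(\omega(d)/2)\}^{1/2}e^{-m\Phi(d)}.$$
This is at least $W$, and for $\alpha=\frac12$ it is the right side of (3). For $|\theta|\le R$ the curve with $\eta(x)=\omega(x-\theta)+b(x)$ belongs to $\mathcal F$. Lemma 1 with $J=\{0\}$ thus gives $V_m\le1/S_0$.

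For the opposite bounds let $F\in\mathcal F$, with $\theta$ an integer. Under rule (2) each of the $m$ positions at the level $\theta$ has $\pi=\beta/\sigma^2$. By (9) the limiting frequency of this level is at least $1/(W+4)$.

Now let $\alpha=\frac12$ and $m=2l+1$. We slow down selected states, as Hellman and Cover [9] did. At the middle position of each level apply (2) with probability $\epsilon$, and otherwise remain in place. This multiplies the stationary measure at the middle positions by $1/\epsilon$. At the middle position of the level $\theta+d$, $d\ge1$, the original measure is
$$\pi=e^{-m\{\eta(\theta+1)+\dots+\eta(\theta+d-1)\}}\big(e^{-l\eta(\theta+d)}+e^{-(l+1)\eta(\theta+d)}\big)\le2\cosh\frac{\omega(d)}2\,e^{-m\Phi(d)}.$$
The same bound holds at $\theta-d$, and at $\theta$ the value is 2. The limiting frequency of $\theta$ is therefore at least $2/(2S_0+\epsilon\Pi)$. By (9), $\Pi$ is bounded over $\mathcal F$, and (3) follows on letting $\epsilon\to0$. If $m=1$ every position is a middle position, so Derman's rule itself gives a frequency of at least $1/S_0$. Theorem 1 is proved.

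*Proof of Theorem 2.* Use the counter rule and the maximum score estimate. For large $n$, the event $\theta_n\ge\theta+1$ implies $T_n(j)\ge T_n(k)$ for one of at most $2n+1$ levels $j>k$, and Lemma 3 applies. The event $\theta_n\le\theta-1$ is reduced to this case by replacing $u,x,y,\alpha$ with $m-1-u,\,-x,\,1-y,\,1-\alpha$. Hence this procedure guarantees the exponent $(1-o(1))\rho$.

To show that no procedure does better, put
$$h_0(x)=\begin{cases}\omega(x),&x\ge0,\\-\omega(|x|+\min(|x|,1)),&x<0,\end{cases}\qquad h_1(x)=-h_0(1-x),\qquad h=\frac{h_0+h_1}2.$$
The functions $h_0$ and $h_1$ agree at all integers except 0 and 1. At these points $h_0$ takes the values $0,\delta$ and $h_1$ the values $-\delta,0$.

We estimate $S_0$ and $S_1$ for this $h$. Let $e(i)=\omega(1-i)-\omega(-i)$ for $i\le0$, and $e(i)=0$ for $i\ge1$. On the integers $h=\omega-e$, apart from terms $\pm\delta/2$ at 0 and 1. By concavity $e$ is non-decreasing on $i\le0$, and it tends to 0 at $-\infty$. Hence $\sum_i|e(i+d)-e(i)|=2\omega(d)$ for $d\ge1$, and by (14)
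$$\Psi(d)\le\Phi(d)+\omega(d)+\delta\le\Phi(d+2).$$
For $j=0,1$ we have $|h(j+d)-2h(j)+h(j-d)|\le\delta$. As $\log r$ is convex with slope between $-\frac12$ and $\frac12$, the ratio in the definition of $S_j$ is at least $e^{-\delta/4}$. Thus $S_j\ge e^{-\delta/4}(W-4)$.

Given any rule, take $R$ and $\theta$ from Lemma 1 with $J=\{0,1\}$ and $S=e^{-\delta}(W-4)$. For $j=0,1$ let $F^{(j)}$ be the curve with $\eta(x)=h_j(x-\theta)+b(x)$. It belongs to $\mathcal F$ and has the quantile $\theta+j$. No integer-valued estimate can be within distance less than 1 of both quantiles.

Let $L_j$ be the likelihood ratio of the record under $F^{(j)}$ with respect to the law defining $E_\theta$. The sum of the two error probabilities is at least
$$E_\theta\min(L_0,L_1)\ge\exp\{-E_\theta\max(-\log L_0,-\log L_1)\}.$$
Only trials at $\theta$ and $\theta+1$ contribute to $-\log L_j$. The conditional mean of each contribution is a Kullback–Leibler number between Bernoulli laws whose log-odds differ by $\delta/2$. The largest of these four numbers is $\gamma\sim\sigma^2\delta^2/8$. When the conditional means are subtracted, a martingale with bounded increments remains. Therefore
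$$E_\theta\max(-\log L_0,-\log L_1)\le\gamma\,E_\theta\{N_n(\theta)+N_n(\theta+1)\}+O(n^{1/2}).\tag{15}$$
By Lemma 1 and (10), one of the two curves has an error exponent of at most $2\gamma/S\sim\rho$. Theorem 2 is proved.

*Proof of the Corollary.* For $\alpha=\frac12$ Derman's rule has $x_{t+1}-x_t=1-2y_t$. Adding the increments of $|x_t-i|$ gives the discrete Tanaka formula
$$N_n(i)=2T_n(i)+|x_{n+1}-i|-|x_1-i|.$$
For $j>k$ the function $|x-j|-|x-k|$ is largest at $x=k$, and changes by at most 2 per unit of $x$. Thus $N_n(j)\ge N_n(k)$ implies $T_n(j)\ge T_n(k)-|x_1-k|$. Lemma 3 and reflection give $I^*\ge(1-o(1))\rho$, and (a) follows from Theorem 2.

For general $\alpha\ge\frac12$, the levels of Derman's rule are distributed as those of the median rule applied to $F/(2\alpha)$. The log-odds of $F/(2\alpha)$ is a smooth increasing function of $\eta$, with value 0 and derivative $2(1-\alpha)$ at $\eta=0$. In case (b), therefore, $F/(2\alpha)$ satisfies (1) for the median, with $\delta$ replaced by a number $\delta'\sim2(1-\alpha)\delta$. Lemma 3 does not involve the limits of $F$ at infinity, so the preceding argument gives $I^*\ge(1-o(1))\delta'^3/32$.

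Conversely, the most frequent level depends only on the steps taken. We may therefore form the likelihood ratios in (15) from the steps alone, which gives $\gamma\sim\delta'^2/32$. Take $\theta=0$, and let $R\delta\to\infty$. For the curve $h+b$, the log-odds of a downward step is $\pm(1+o(1))\delta'$ at the levels $2\le|i|\le R$, and $O(\delta)$ at the levels $|i|\le1$. In Lemma 2, applied to the median rule, we then have $\Pi\ge(4-o(1))/\delta'$ and $\pi(0)+\pi(1)\le4$. The levels 0 and 1 thus have a combined frequency of at most $(1+o(1))\delta'$, and (15) gives $I^*\le(1+o(1))\delta'^3/32$.

Hence $I^*\sim(1-\alpha)^3\delta^3/4$. Since $I_1\sim\alpha(1-\alpha)\delta^3/8$, this proves (b).
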